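# PARTITION BUDGETS FOR ADDITIVE PROJECTION DIAGNOSTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor with $k$ input blocks has $2^{k-1}-1$ two-group additive projections, and a diagnostic can score only a few. We determine how many approximate scores are needed to predict the others. Blocks are independent, and predictors and labels are bounded. The target is average error $\epsilon$ over the partitions with a given side size, in the worst case over that size. For a polynomial loss of degree $q\ge2$ and any small fixed $\epsilon$, the budget is $\Theta(k^{q-1})$. For mean absolute error (MAE) it is $k^{\Theta(\log(1/\epsilon))}$. The same holds for AUC with balanced labels and a margin condition. If partitions may be weighted arbitrarily, squared error still needs only $\Theta(k)$ scores. Every continuous loss that is not at most quadratic on the prediction range then needs more than any given power of $k$, once $\epsilon$ is small enough. The lower bounds allow adaptive choices and come from explicit predictors built on locally decodable codes. One head and baseline tie in MAE before projection and in squared error after every projection. Their projected MAE gaps nevertheless equal $\pm1/8$, with arbitrary prescribed signs, on $\binom{k-1}{2}$ partitions.

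## 1 INTRODUCTION

Empirical multimodally-additive projection (EMAP) removes the interactions between two groups of inputs and scores what remains (Hessel & Lee, 2020). Anonymous (2026) applies it to a fusion head and its baseline, and reports their projected gap in MAE, AUC or accuracy. With more than two blocks, each bipartition gives a different gap. That paper recommends scoring $O(k)$ partitions, such as each block against the rest and the cuts of a fusion hierarchy. It does not claim that these scores determine the others.

We ask how far this linear budget can be strengthened. Could a better choice of $O(k)$ partitions, perhaps an adaptive one, predict most of the remaining scores? We study the favourable case of independent blocks. All projections then select terms from a single ANOVA expansion, so their scores are strongly related.

The answer depends on the metric. A linear budget suffices for squared error. A polynomial loss of degree $q$ needs order $k^{q-1}$ scores, and this is tight. For MAE, and for AUC under a margin condition, the exponent grows logarithmically with the required precision. No selection rule can therefore give the linear budget a general guarantee in either of these two metrics.

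The lower bounds store one arbitrary bit in the projected score of each of many partitions. The upper bounds show that bounded predictors cannot store much more. The main step is an entropy bound for multiple correlations that holds for every side size.

## 2 Related Work

**Projection and subset scores.** Anonymous (2026) gives an example in which three bisections retain three different interactions. A second example shows that EMAP depends on behaviour outside the observed support. SAGE averages a related family of losses over feature subsets (Covert et al., 2020). Cover & Van Campenhout (1977) show that the Bayes errors of feature subsets can follow any ordering compatible with inclusion. That classical obstruction does not control the size of the differences. Our examples have differences independent of $k$, and our upper bounds limit how many can be chosen freely.

**Learning set functions.** Squared-error scores are signed combinations of conjunctions, as are coverage functions. Coverage functions have small sketches (Badanidiyuru et al., 2012) and can be learned efficiently under the uniform law (Feldman & Kothari, 2014). Our squared-error upper bound is a standard sampling argument of this kind. Our MAE upper bound builds on the approximation of disjunctions by Feldman & Kothari (2015). The lower bounds show that the small sketches do not extend to other losses. They need no computational assumption.

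**Multiple correlations and codes.** Multiple correlation sequences are approximable on average by nilsequences (Frantzikinakis, 2015). Uniform approximation fails, through constructions based on locally decodable codes (Briët & Labib, 2020; Briët & Green, 2020). These are the closest mathematical precedents, and our two weighting regimes mirror that contrast. Their correlations are indexed by a group. Ours are indexed by subsets of fixed size and arise from independent resampling, which requires different proofs. The codes themselves are known: Reed–Muller codes and the matching-vector codes of Yekhanin (2008) and Efremenko (2012). We know of no earlier superlinear budget bound for projected scores.

## 3 Partition Profiles and Budgets

### 3.1 Projection and score convention

An *instance* consists of independent blocks $X=(X_1,\dots,X_k)$, a label $Y\in[-1,1]$ and a predictor $f(X)\in[-1,1]$. A set $R\subseteq[k]$ names the *cut* $R\,|\,R^c$. Its population projection is

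$$P_Rf=\mathbb E[f\mid X_R]+\mathbb E[f\mid X_{R^c}]-\mathbb Ef=\sum_{T\subseteq[k]}u_T(R)\,f_T. \tag{1}$$

Here $f_T$ are the orthogonal ANOVA components, and $u_T(R)$ indicates that $T$ lies within one side. Thus $|P_Rf|\le3$ and $\sum_T\|f_T\|^2\le1$.

The *profile* of an instance is $\Phi(R)=S(P_Rf)$. For a continuous loss $\ell:\mathbb R\to\mathbb R$, the score is $S(g)=-\mathbb E\ell(Y-g(X))$. MAE uses $\ell(z)=|z|$. The projected gap between a head and a baseline is $G_R=S(P_Rf_h)-S(P_Rf_c)$.

For AUC, labels are balanced and binary, and ties receive half credit. We impose the margin condition of Anonymous (2026, Proposition 3) on every cut:

$$\Pr\{|P_Rf(X^+)-P_Rf(X^-)|\le t\}\le C_0t^\alpha\qquad(t>0). \tag{2}$$

The inputs $X^\pm$ are independent draws from the two classes. The constants $C_0\ge2$ and $0<\alpha\le1$ are fixed.

### 3.2 Audits and free cuts

Let $\nu$ be a known probability law on cuts. An *audit* requests cuts, possibly adaptively and at random. It receives each score with an arbitrary error of at most $\epsilon/10$. On every instance, its output $\widehat\Phi$ must satisfy

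$$\mathbb E_{R\sim\nu}|\widehat\Phi(R)-\Phi(R)|\le\epsilon$$

with probability at least $2/3$. Let $N(\nu,\epsilon)$ be the least number of requests that suffices. Write $\nu_r$ for the uniform law on sets of size $r$, and define

$$N_{\rm size}(k,\epsilon)=\max_{1\le r\le k/2}N(\nu_r,\epsilon),\qquad N_{\rm any}(k,\epsilon)=\sup_\nu N(\nu,\epsilon). \tag{3}$$

Asymptotic statements fix the metric and $\epsilon$, and let $k$ grow. The same orders apply to projected gaps. One audits both models for the upper bounds and takes a constant baseline for the lower bounds.

A family of cuts is *free at scale* $\gamma$ if there are numbers $b_R$ with the following property. For every choice of signs $\sigma_R$, some instance has $\sigma_R(\Phi(R)-b_R)\ge\gamma$ throughout the family. Large free families force large budgets, while small covers of the profiles give small budgets (Section A).

## 4 Construction Design

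**Coded predictors.** The first $k-1$ blocks are uniform elements of a finite field $\mathbb F$. A *design* consists of disjoint families $\mathcal R$ and $\mathcal N$ of subsets of $[k-1]$, called message sets and noise sets. We require $\varnothing\in\mathcal N$. We also require $B\cap R\in\mathcal N$ whenever $R\in\mathcal R$ and $B\in\mathcal R\cup\mathcal N$ differs from $R$.

Block $k$ contains independent uniform elements $\xi_A\in\mathbb F$ for $A\in\mathcal N$. For a message $a\in\{0,1\}^{\mathcal R}$, put

$$\pi_a=\sum_{R\in\mathcal R}a_Rx^R+\sum_{A\in\mathcal N}\xi_Ax^A,\qquad x^A=\prod_{i\in A}x_i. \tag{4}$$

Our predictors are functions of $\pi_a$. Projection at a message set $R$ averages over the variables in $R$. The noise makes the law of this average depend on the message only through $a_R$.

**Two designs.** The *Reed–Muller design* of order $r$ takes all $r$-sets as message sets and all smaller sets as noise sets. Moment $r+1$ of the projected prediction reveals $a_R$. The *matching-vector design* uses a sparse family of larger sets, and its third moment already reveals $a_R$. Section E specifies it.

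## 5 RESULTS

Table 1 collects the budgets. Sections A to E give the formal statements and proofs.

Table 1: Partition budgets for independent blocks and bounded predictors, at small fixed $\epsilon$. "Unbounded exponent" means that every power of $k$ is exceeded for a suitable fixed $\epsilon>0$.

| Metric | $N_{\rm size}$ | $N_{\rm any}$ |
|---|---|---|
| Squared error | $\Theta(k)$ | $\Theta(k)$ |
| Polynomial loss of degree $q\ge3$ | $\Theta(k^{q-1})$ | Unbounded exponent |
| MAE, or balanced AUC under (2) | $k^{\Theta(\log(1/\epsilon))}$ | Unbounded exponent |
| Continuous loss, non-polynomial on $[-1,1]$ | Unbounded exponent | Unbounded exponent |

### 5.1 Projected gaps with prescribed signs

Fix $r\ge2$ and assign a sign $\sigma_R$ to every $r$-subset of $[k-1]$. Proposition 3 constructs a head and a baseline with equal original MAE. Their squared-error gap vanishes on every cut. Their MAE gap vanishes on all smaller subsets of $[k-1]$. On the $r$-subsets it equals

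$$G_R=\sigma_R\gamma_r,\qquad \gamma_r=\frac1m\binom{m-2}{m/2-1}2^{-(m-2)}\ge2^{-(3r+1)/2},\qquad m=2^r. \tag{5}$$

The gap does not shrink with $k$. With 20 blocks, one can prescribe 171 signs at gap $0.125$, or 969 at gap $0.039$, or 3,876 at gap $0.013$.

### 5.2 Absolute error and AUC

For MAE, and for balanced AUC under (2), Proposition 5 gives

$$k^{\frac23\log_2(1/\epsilon)-4}\le N_{\rm size}(k,\epsilon)\le k^{C\log(1/\epsilon)} \tag{6}$$

for every $\epsilon\le2^{-8}$ and all large $k$. The constant $C$ depends only on $C_0$ and $\alpha$. Independently sampled cuts attain the upper bound.

### 5.3 Polynomial losses

For a polynomial loss of degree $q\ge2$ and small fixed $\epsilon$, Proposition 8 gives

$$N_{\rm size}(k,\epsilon)=\Theta(k^{q-1}). \tag{7}$$

Cuts with $q-1$ blocks on one side already force this budget. Larger sides give many more cuts, but they do not raise its order. This holds for interactions of every order in the predictor.

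### 5.4 Arbitrary weights on partitions

An application may care about a particular list of cuts. For quadratic losses, $O(k/\epsilon^4)$ requests suffice under every weighting. Suppose instead that a continuous loss is not a polynomial of degree at most two on $[-1,1]$. Proposition 9 shows that for every $c$ there is an $\epsilon>0$ with

$$N_{\rm any}(k,\epsilon)\ge k^c\quad\text{for all large }k. \tag{8}$$

For example, fourth-power error has a cubic budget under every $\nu_r$. Under general weights, no one exponent works at all precisions.

## 6 Discussion

First, the metric determines how much one partition says about another. Squared error is a sum over ANOVA components. Other losses depend on the joint law of the retained components, which can carry many more independent bits.

Second, for polynomial losses the hard cuts are unbalanced. At every degree $q\ge3$, balanced cuts need only $O(\log k)$ requests.

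Third, the assumptions matter. Section F gives exponential obstructions for dependent blocks, for AUC without a margin condition, and for accuracy on every cut.

Two gaps remain. We do not determine the constant in the exponent of (6). For MAE under arbitrary weights, our bounds are $k^{\Omega(\log(1/\epsilon))}$ and $\exp(O_\epsilon(\sqrt k\log k))$. The examples are worst-case predictors with one high-dimensional block, and trained models may have simpler profiles. The upper bounds count requests and do not provide efficient reconstruction.

## 7 Conclusion

Under independent blocks, a linear partition budget predicts squared-error scores on average. It cannot do so in general for MAE or AUC. For polynomial losses and cuts of a given size, the worst-case exponent is the degree of the loss minus one.

## Reproducibility Statement

The results involve no experiments. Beyond textbook facts, the propositions use the box-norm inequality, the Poincaré inequality for subsets of fixed size and Efremenko's decoding polynomial. Each is stated where it is used.

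## A Covers, free cuts and budgets

All scores lie in a bounded interval determined by the metric. The constants in this section depend only on that interval.

**Proposition 1 (Budget bounds).** *Let $0<\epsilon\le1/2$.*

*(a) If every profile is within $\epsilon/10$ in $L^1(\nu)$ of one of $e^H$ fixed functions, then $N(\nu,\epsilon)\le C(H+1)/\epsilon^2$.*

*(b) Suppose $M$ cuts are free at scale $\gamma\ge8\epsilon$. If $\nu$ gives them equal weights totalling at least $1/2$, then $N(\nu,\epsilon)\ge(M/8-1)/\log(C/\epsilon)$.*

*Proof.* For (a), clip the covering functions to the score interval and request independent cuts from $\nu$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all their empirical distances to $\Phi$ are accurate to $\epsilon/10$. Return the function closest to the answers. Its empirical distance to the answers is at most $3\epsilon/10$, so its true distance to $\Phi$ is at most $\epsilon/2$.

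For (b), choose $\sigma$ uniformly and guess $\sigma_R$ from the sign of $\widehat\Phi(R)-b_R$. Each wrong guess contributes at least $\gamma/(2M)$ to the error. A successful estimate therefore makes at most $M/4$ wrong guesses. A fixed estimate does so with probability at most $e^{-M/8}$. Answer each request by rounding to a grid of at most $C/\epsilon$ values. For fixed internal randomness, $N$ requests lead to at most $(C/\epsilon)^N$ estimates. Hence $(C/\epsilon)^Ne^{-M/8}\ge2/3$. □

Both arguments are standard. The second also shows that any report from which a successful estimate can be computed needs $\Omega(M)$ bits. The lower bounds thus apply to finite-precision summaries of every kind, including interaction attributions.

We also use Maurey's sampling argument. A mixture of functions of $L^2(\nu)$ norm at most $B$ is within $B/\sqrt J$ of an average of $J$ of them. Indeed, an average of $J$ independent draws has expected squared error at most $B^2/J$.

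## B Scores of coded predictors

**Proposition 2 (Restriction to a message set).** *Fix a design, a function $\psi:\mathbb F\to[-1,1]$ and $R\in\mathcal R$. For $f=\psi(\pi_a)$, the variable $P_Rf$ has the law of $|\mathbb F|^{-|R|}\sum_{x\in\mathbb F^R}\psi(p(x))$, where*

$$p(x)=a_Rx^R+\sum_{A\in\mathcal N,\ A\subset R}\zeta_Ax^A \tag{9}$$

*and the $\zeta_A$ are independent and uniform in $\mathbb F$.*

*Proof.* The term $\xi_\varnothing$ makes $\pi_a$ independent of $X_R$. Hence $\mathbb E[f\mid X_R]=\mathbb Ef$ and $P_Rf=\mathbb E[f\mid X_{R^c}]$. Regard (4) as a polynomial in the variables in $R$. Every monomial $x^B$ other than $x^R$ becomes a multiple of $x^{B\cap R}$, with $B\cap R\in\mathcal N$. The coefficient of $x^A$ is then $\xi_A$ plus a shift. The shifts depend only on $a$, the variables $x_i$ outside $R$, and the $\xi_B$ with $B\not\subset R$. Conditioning on these leaves the coefficients independent and uniform. □

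**Proposition 3 (Prescribed gaps).** *Let $2\le r<k$ and $Y=0$. For any signs $\sigma_R$ on the $r$-subsets of $[k-1]$, there are predictors $f_h,f_c$ with values $\pm1$ and the following properties. Their original scores agree, and so do their projected squared errors on every cut. For $R\subseteq[k-1]$, their projected MAE gap is $0$ if $|R|<r$ and $\sigma_R\gamma_r$ if $|R|=r$. The $r$-subsets of $[k-1]$ are free at scale $\gamma_r$ for MAE, and at scale $\gamma_r/2$ for balanced AUC under (2).*

*Proof.* Use the Reed–Muller design over $\mathbb F_2$. Put $f_h=(-1)^{\pi_a}$, where $(-1)^{a_R}=\sigma_R$. Define $f_c$ in the same way from a uniformly random message stored in block $k$. Both have original MAE and squared error equal to one.

Name each cut by its side $R\subseteq[k-1]$. As in Proposition 2, projection averages over $x_R$. The noise contains a uniform affine function, so the $2^{|R|}$ averaged values are pairwise independent fair signs. Both projected squared errors therefore equal $2^{-|R|}$. If $|R|<r$, the noise contains every monomial in $x_R$. The averaged values are then fully independent, and $G_R=0$.

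Let $|R|=r$ and $m=2^r$. Multilinear polynomials over $\mathbb F_2$ correspond bijectively to tables of values, and the top coefficient is the sum of the table. By Proposition 2, the averaged signs $z_1,\dots,z_m$ are uniform subject to $\prod_jz_j=\sigma_R$. Their density relative to independent signs is $1+\sigma_R\prod_jz_j$. For the baseline they are independent. With expectation over independent signs,

$$G_R=-\frac{\sigma_R}m\,\mathbb E\Big[\Big|\sum_jz_j\Big|\prod_jz_j\Big].$$

For even $t$, the average of $z_1z_2|z_1+z_2+t|$ is $(|t+2|-2|t|+|t-2|)/4=\mathbf 1\{t=0\}$. When $z_3+\dots+z_m=0$, the product of these signs is $(-1)^{m/2-1}=-1$. This proves $G_R=\sigma_R\gamma_r$. The inequality in (5) follows from $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$. The baseline score does not depend on $\sigma$, so the cuts are free.

For AUC, add a fair label $Y\in\{0,1\}$ and an independent uniform $U\in[0,1]$ to block $k$. Take $f=Yf_h+(1-Y)U$. On every cut, $P_Rf=YZ+(1-Y)U$, where $Z=P_Rf_h\in[-1,1]$ has mean zero. The projected margin is $Z$ minus an independent uniform variable. Its density is at most one, which gives (2). The AUC equals $\mathbb E\max(Z,0)=\mathbb E|Z|/2$. □

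**Proposition 4 (Free cuts for a general loss).** *Consider a design in which (9) has the same form for every message set, up to renaming variables. Suppose there are $j$ points of $\mathbb F^R$ such that no polynomial (9) with $a_R=1$ vanishes at all of them. Let $\ell$ be continuous and not a polynomial of degree below $j$ on $[-1,1]$. Then the message sets are free at a positive scale that depends only on $\ell$, $\mathbb F$ and that form.*

*Proof.* Let $Z_b$ be the fraction of points where (9) vanishes when $a_R=b$. Then $\mathbb EZ_b^j$ is the probability that it vanishes at $j$ independent uniform points. For fixed points, this event is a linear system in $\zeta$. The system for $b=0$ is homogeneous and has a solution. The system for $b=1$ has either the same number of solutions or none. It has none for at least one tuple, so $\mathbb EZ_0^j>\mathbb EZ_1^j$.

Suppose that $\mathbb E\ell(c+\delta Z_0)=\mathbb E\ell(c+\delta Z_1)$ whenever $c,c+\delta\in[-1,1]$. Convolve $\ell$ with a smooth probability density supported in $[-h,h]$. The resulting $\ell_h$ satisfies the same identity for $|c|<1-h$ and small $|\delta|$. Differentiating $j$ times at $\delta=0$ gives

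$$\ell_h^{(j)}(c)\,(\mathbb EZ_0^j-\mathbb EZ_1^j)=0.$$

Thus $\ell_h$ is a polynomial of degree below $j$ on $(-1+h,1-h)$. Letting $h\to0$ contradicts the hypothesis.

Choose $c,\delta$ for which the two expectations differ. Take $Y=0$ and $f=-c-\delta\mathbf 1\{\pi_a=0\}$. By Proposition 2, $\Phi(R)=-\mathbb E\ell(c+\delta Z_{a_R})$ for every message set. □

## C Budgets for absolute error and AUC

**Proposition 5 (Logarithmic exponent).** *For MAE and for balanced AUC under (2), the bounds (6) hold for every $\epsilon\le2^{-8}$ and all sufficiently large $k$.*

*Proof.* Put $r=\lfloor\frac23\log_2(1/\epsilon)\rfloor-3\ge2$. Then $\gamma_r/2\ge8\epsilon$. For $k\ge2r$, the $r$-subsets of $[k-1]$ have $\nu_r$-weight at least $1/2$. Propositions 1 and 3 give a budget of $\Omega_\epsilon(k^r)$. Since $r>\frac23\log_2(1/\epsilon)-4$, the lower bound follows.

For the upper bound, take any $r\le k/2$ and $R\sim\nu_r$. We first approximate each $u_T$ by a polynomial of degree at most $d$ in the indicator vector of $R$. For nonempty $T$, let $J=|T\cap R|$ and $\lambda=|T|r/k$. Then $\Pr(J=0)\le e^{-\lambda}$ and $\mathbb E\binom Jj\le\lambda^j/j!$.

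If $\lambda\ge d/7$, approximate $\mathbf 1\{J=0\}$ by zero. Otherwise use $\sum_{j<d}(-1)^j\binom Jj$, whose error is at most $\binom Jd\le2^{-d}3^J$. Since $\mathbb E9^J=\sum_j8^j\mathbb E\binom Jj\le e^{8\lambda}$, the mean squared error is at most $e^{-d/7}$ in both cases. The indicator of $T\subseteq R$ is a monomial of degree at most $d$ or has mean at most $2^{-d}$. Hence $u_T$ has an approximant $\tilde u_T$ with mean squared error at most $4e^{-d/7}$. Set $\tilde u_\varnothing=1$. Orthogonality gives

$$\mathbb E_{X,R}\Big(P_Rf(X)-\sum_T\tilde u_T(R)f_T(X)\Big)^2\le4e^{-d/7}. \tag{10}$$

Choose $d=O(\log(1/\eta))$ so that the right side is at most $\eta^2$.

These polynomials lie in a fixed subspace of $L^2(\nu_r)$ of dimension $D\le(k+1)^d$. Its ball of radius three has an $\eta$-net $\mathcal V$ of size at most $(1+6/\eta)^D$. For each $x$, project $R\mapsto P_Rf(x)$ orthogonally onto the subspace and round it to $v_x\in\mathcal V$. By (10), $\mathbb E_{X,R}|P_Rf(X)-v_X(R)|\le2\eta$.

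For MAE, also round $Y$ to a grid of spacing $\eta$. The profile is within $3\eta$ of a mixture of the functions $R\mapsto-|y-v(R)|$, with $y$ in the grid and $v\in\mathcal V$.

For AUC, let $\kappa(z)=\mathbf 1\{z>0\}+\frac12\mathbf 1\{z=0\}$. For $t>0$,

$$|\kappa(z)-\kappa(z')|\le\mathbf 1\{|z|\le t\}+|z-z'|/t.$$

Since labels are balanced, replacing both predictions changes the margin by at most $4\eta$ on average. By (2), the profile is within $C_0t^\alpha+4\eta/t$ of a mixture of the functions $\kappa(v-v')$, with $v,v'\in\mathcal V$. Take $t=\sqrt\eta$.

In both cases, choose $\eta=\epsilon^{O(1)}$ to make the error at most $\epsilon/20$. Maurey's argument then gives an $\epsilon/10$-cover with $H=O(\epsilon^{-2}D\log(1/\eta))$. Proposition 1 completes the proof. □

The approximation of $\mathbf 1\{J=0\}$ is due to Feldman & Kothari (2015). Conjunctions also have uniform $\eta$-approximants of degree $O(\sqrt k\log(1/\eta))$, by Nisan & Szegedy (1994) and standard error reduction. Using those in (10) gives $N_{\rm any}\le\exp(O_\epsilon(\sqrt k\log k))$ for both metrics.

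## D Budgets for polynomial losses

The upper bound has two steps. The first reduces a cut of any size to a bounded number of relevant blocks. The second bounds the entropy when that number is fixed.

**Proposition 6 (Few relevant blocks).** *Let $\ell$ be a polynomial, $\delta>0$ and $1\le r\le k/2$. Every instance has a set $W\subseteq[k]$ with $|W|\le C(\ell,\delta)k/r$ and*

$$\mathbb E_{R\sim\nu_r}\big|\Phi(R)-\mathbb E[\Phi(R)\mid R\cap W]\big|\le\delta.$$

*Proof.* Modify $\ell$ smoothly outside $[-4,4]$ so that $|\ell'|,|\ell''|\le L$ everywhere. This leaves $\Phi$ unchanged. For an integer $d\ge1$ and any set $R$, define

$$h_R=f_\varnothing+\sum_{\substack{0<|T|\le dk/r\\T\cap R=\varnothing}}f_T+\sum_{\substack{0<|T|\le d\\T\subseteq R}}f_T,\qquad\Psi(R)=-\mathbb E\ell(Y-h_R).$$

Under $\nu_r$, a given component occurs in $P_Rf-h_R$ with probability at most $e^{-d}+2^{-d}$. Thus $\mathbb E|\Phi-\Psi|\le L(e^{-d}+2^{-d})^{1/2}$. Choose $d$ to make this at most $\delta/3$. For $\theta>0$, let

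$$W=\Big\{i:\sum_{T\ni i,\ |T|\le dk/r}\|f_T\|^2>\theta\Big\}.$$

Summing over $i$ gives $|W|\le dk/(r\theta)$.

Fix $R$ and $i\in R\setminus W$. The difference $\Delta_i=h_{R-i}-h_R$ is a signed sum of components $f_T$ over a family $\mathcal T_i$. Each member satisfies either $T\cap R=\{i\}$ and $|T|\le dk/r$, or $i\in T\subseteq R$ and $|T|\le d$. Hence $\|\Delta_i\|^2\le\theta$, and each $T$ belongs to at most $d$ of these families.

Let $w=\mathbb E[\ell'(Y-h_R)\mid X]$, with ANOVA components $w_T$. Taylor's theorem and Cauchy–Schwarz give

$$|\Psi(R-i)-\Psi(R)|\le\Big(\theta\sum_{T\in\mathcal T_i}\|w_T\|^2\Big)^{1/2}+\frac L2\|\Delta_i\|^2.$$

Since $\|w\|\le L$ and $\sum_i\|\Delta_i\|^2\le d$,

$$\sum_{i\in R\setminus W}(\Psi(R-i)-\Psi(R))^2\le3L^2d\theta. \tag{11}$$

For a uniform subset $B$ of fixed size in an $n$-set, the Poincaré inequality (Diaconis & Shahshahani, 1987) states

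$$\operatorname{Var}g(B)\le\frac1{2n}\,\mathbb E\sum_{i\in B,\ j\notin B}(g(B)-g(B-i+j))^2.$$

Insert $g(B-i)$ in each difference. By symmetry between $B$ and $B-i+j$, the right side is at most $2\,\mathbb E\sum_{i\in B}(g(B)-g(B-i))^2$. Apply this to $B=R\setminus W$, conditional on $R\cap W$. By (11), $\mathbb E\operatorname{Var}(\Psi\mid R\cap W)\le6L^2d\theta$. Choose $\theta$ to make this at most $\delta^2/9$. Replacing $\Psi$ by $\Phi$ adds at most $2\delta/3$ to the mean absolute deviation. □

Approximation by few variables is known for coverage and submodular functions (Feldman & Kothari, 2014; Feldman & Vondrák, 2016). Profiles need not be submodular, and ANOVA orthogonality takes the place of that assumption.

**Multiple correlations.** A *$q$-correlation* on a finite set $W$ is a function

$$\Lambda(A)=\mathbb E_\omega\prod_{t=1}^qF_t(\tau_t^A\omega),\qquad\tau_t^A=\prod_{i\in A}\tau_{t,i},\qquad A\subseteq W.$$

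Here $|F_t|\le1$, and the $\tau_{t,i}$ are measure-preserving involutions of a probability space. The maps $\tau_{t,i}$ and $\tau_{u,j}$ must commute when $i\ne j$. This class is closed under negation. It is closed under finite convex combinations, by taking disjoint unions of probability spaces. For fixed $B$, the function $A\mapsto\Lambda(A\cup B)$ is a $q$-correlation on $W\setminus B$.

Define a class $\mathcal K_s$ of functions on $W^s$ as follows. Choose $W'\subseteq W$ and a $q$-correlation $\Lambda$ on $W'$. Call a tuple *valid* if its entries are distinct and lie in $W'$. Set $K(i)=\Lambda(\{i_1,\dots,i_s\})$ on valid tuples and $K(i)=0$ elsewhere. Fixing some arguments of $K$ gives a member of the class with fewer arguments. Norms and inner products below use the uniform law on tuples.

**Proposition 7 (Entropy of correlations).** *Let $q\ge3$ and $|W|=n\ge1$. Every subset of $\mathcal K_s$ with pairwise $L^1$ distances at least $\delta$ has at most $\exp(C(q,s,\delta)\,n^{q-1})$ members.*

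*Proof.* We use induction on $s$, for all $\delta$ at once. For $s\le q-1$, round the $n^s$ values. A maximal separated set is a cover, so the induction hypothesis also supplies covers.

Let $s\ge q$. We first show that each $K\in\mathcal K_s$ is an average of products $\prod_{t\le q}c_t$, where $|c_t|\le1$ and $c_t$ does not depend on $i_t$. For a valid tuple, substitute $\omega\mapsto\tau_{1,i_1}\cdots\tau_{q,i_q}\omega$. In factor $t$, the two copies of $\tau_{t,i_t}$ cancel. What remains is

$$c_t=F_t\Big(\prod_{u\le s,\ u\ne t}\tau_{t,i_u}\prod_{u\le q,\ u\ne t}\tau_{u,i_u}\,\omega\Big).$$

Use this formula whenever the tuple without $i_t$ is valid, and set $c_t=0$ otherwise. Invalidity of a tuple is witnessed by at most two positions. Since $q\ge3$, some $c_t$ then vanishes. The representation therefore holds on all tuples.

The box-norm inequality follows from $s$ applications of Cauchy–Schwarz (Babai et al., 1992; Gowers, 2007). For any real $D$ on $W^s$ and any such product, it states

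$$\Big|\mathbb E_iD(i)\prod_tc_t\Big|^{2^s}\le\mathbb E_{i,j}\prod_{A\subseteq[s]}D(i_A,j_{A^c}).$$

Take distinct $K,K'$ in the separated set and put $D=(K-K')/2$. This function is itself an average of such products, and $\mathbb ED^2\ge(\delta/2)^2$. The right side is thus at least $\eta=(\delta/2)^{2^{s+1}}$. For some fixed $j$, it follows that

$$\langle D,h\rangle\ge\eta,\qquad h(i)=\prod_{A\subsetneq[s]}D(i_A,j_{A^c}).$$

Each factor of $h$ is half the difference of two members of $\mathcal K_{|A|}$. Replace these members by elements of fixed covers of radius $\eta2^{-s-1}$. This changes $h$ by at most $\eta/2$ in $L^1$. By induction, all the resulting products lie in one family $\mathcal H$ of functions bounded by one, with $\log|\mathcal H|=O(n^{q-1})$. Every separated pair therefore satisfies

$$\max_{h\in\mathcal H}|\langle K-K',h\rangle|\ge\eta. \tag{12}$$

We now encode each $K$. Start with the residual $K$. While some $h\in\pm\mathcal H$ has inner product above $\eta/3$ with the residual, subtract $\eta h/3$ and record $h$. Each step lowers the squared norm by at least $\eta^2/9$, so there are at most $9/\eta^2$ steps. Two functions with the same record satisfy $|\langle K-K',h\rangle|\le2\eta/3$ for all $h\in\mathcal H$. By (12), the records are distinct. Their number is at most $(2|\mathcal H|+1)^{9/\eta^2}$. □

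The change of variables parallels the anti-uniformity argument of Frantzikinakis (2015). The final encoding is weak regularity (Frieze & Kannan, 1999), used as an entropy duality in the sense of Hu et al. (2022). The induction works because the separating tests are built from restrictions of the correlations themselves.

**Proposition 8 (Degree and budget).** *If $\ell$ is continuous and not a polynomial of degree at most $r\ge1$ on $[-1,1]$, then $N(\nu_r,\epsilon)=\Omega(k^r)$ for all sufficiently small fixed $\epsilon$. If $\ell$ is a polynomial of degree $q\ge3$, then for all $1\le r\le k/2$,*

$$N(\nu_r,\epsilon)\le C(\ell,\epsilon)\big[(k/r)^{q-1}+(k/r)\log(2r)\big].$$

*If $\ell$ is quadratic, then $N(\nu,\epsilon)\le C(\ell)\,k/\epsilon^4$ for every $\nu$. In particular, (7) holds.*

*Proof.* For the lower bound, use the Reed–Muller design over a prime field with more than $r$ elements. On the points $(t,\dots,t)$, a polynomial (9) with $a_R=1$ is monic of degree $r$ in $t$. It cannot vanish at all of $t=0,\dots,r$. Proposition 4 with $j=r+1$ gives $\binom{k-1}r$ free cuts at a scale independent of $k$. Apply Proposition 1.

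Now let $\ell$ have degree $q\ge3$. Take independent copies $X^0,\dots,X^q$ of $X$, and let $\tau_{t,i}$ exchange $X_i^0$ and $X_i^t$. Put $F_t=f(X^0)+f(X^t)-\mathbb Ef$. Given $X^0$, the variables $F_t\circ\tau_t^R$ are independent with mean $P_Rf(X^0)$. With $m_a(x)=\mathbb E[Y^a\mid X=x]$,

$$\mathbb E[Y^a(P_Rf)^b]=\mathbb E\Big[m_a(X^0)\prod_{t=1}^bF_t\circ\tau_t^R\Big]\qquad(a+b\le q).$$

If $a\ge1$, then $b<q$, and $m_a$ fills a spare factor with identity maps. Any remaining factors equal one. Each such moment is thus $3^b$ times a $q$-correlation. Expanding $\ell$ shows that $\Phi/C_\ell$ is a $q$-correlation, for a constant $C_\ell$.

Take $W$ from Proposition 6. The case $W=\varnothing$ needs only one rounded constant. Otherwise, $\mathbb E|R\cap W|\le C(\ell,\delta)$, so $|R\cap W|\le s_0=C(\ell,\delta)/\delta$ with probability at least $1-\delta$.

Condition on $|R\cap W|=s\le s_0$. The sets $R\cap W$ and $R\setminus W$ are independent and uniform of their respective sizes. By the closure properties, $A\mapsto\mathbb E[\Phi\mid R\cap W=A]/C_\ell$ agrees on $s$-sets with a $q$-correlation on $W$. A uniform tuple in $W^s$ has distinct entries with probability at least $s!/s^s\ge e^{-s}$. Proposition 7 at radius $\delta e^{-s}$ therefore gives a $\delta$-cover on $s$-sets, with logarithmic size $O(|W|^{q-1})$.

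Record $W$ and one cover element for each feasible $s\le s_0$. Predict zero when $|R\cap W|>s_0$. The total error is at most $(1+2C_\ell)\delta$. The logarithm of the number of choices of $W$ is $O((k/r)\log(2r))$. Taking $\delta$ small and applying Proposition 1 proves the bound.

For a quadratic loss, $\mathbb E(Y-P_Rf)$ does not depend on $R$, and

$$\mathbb E(Y-P_Rf)^2=\mathbb EY^2+\sum_Tu_T(R)\big(\|f_T\|^2-2\,\mathbb E[Yf_T]\big).$$

By Cauchy–Schwarz over ANOVA components, the coefficients in the sum have total absolute value at most three. Hence $\Phi$ is a fixed multiple of a mixture of the $2^{k+1}$ functions $\pm u_T$. Maurey's argument gives $H=O(k/\epsilon^2)$ under every $\nu$, and Proposition 1 applies. Finally, taking $r=q-1$ in the lower bound gives (7). □

## E Arbitrary weights on partitions

We use the following fact from Efremenko (2012). The field $\mathbb F_{512}$ has an element $g$ of order $511=7\cdot73$ and a polynomial $\Gamma(z)=\sum_{t=1}^3\alpha_tz^{b_t}$ with

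$$\Gamma(g)=\Gamma(g^{147})=\Gamma(g^{365})=0,\qquad\Gamma(1)\ne0. \tag{13}$$

The exponents $1,147,365$ are the nonzero residues that equal $0$ or $1$ modulo both $7$ and $73$.

**Proposition 9 (Unbounded exponent).** *Let $\ell$ be continuous and not a polynomial of degree at most two on $[-1,1]$. For every $c$, there is an $\epsilon>0$ such that (8) holds.*

*Proof.* Fix a large integer $s$ and put $d=\lfloor73\sqrt s\rfloor$. We first find integers $c_B$ such that, for $A\subseteq[s]$,

$$Q(A)=\sum_{B\subseteq A,\ |B|\le d}c_B$$

is $0$ modulo $511$ when $A=[s]$, and is $1$, $147$ or $365$ otherwise.

For $p\in\{7,73\}$, let $m_p$ be the least power of $p$ above $\sqrt s$. Put $z=s-|A|$. The function $1-\binom{z+m_p-1}{m_p-1}$ has degree at most $d$ in the indicator vector of $A$. It is integer-valued, so its multilinear coefficients are integers. By Lucas's theorem, it is $0$ modulo $p$ when $m_p\mid z$, and $1$ otherwise. Combine the two sets of coefficients by the Chinese remainder theorem. Since $m_7m_{73}>s$, only $z=0$ is divisible by both. This gives $Q$.

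Fix an integer $v\ge2$. Use one block for each partial map from $[s]$ to $[v]$ whose domain has size between $1$ and $d$. There are at most $2^sv^d$ such blocks. For any partial map $\rho$, let $R_\rho$ be the set of blocks that are restrictions of $\rho$. Total maps give the $v^s$ message sets, and all other partial maps give the noise sets. Distinct maps give distinct sets, and the empty map gives $\varnothing$. The intersection $R_\rho\cap R_{\rho'}$ is the set of the largest common restriction of $\rho$ and $\rho'$. These families therefore form a design.

For a total map $\rho$, write $x_B$ for the variable of the block $\rho|_B$. Over $\mathbb F_{512}$, the polynomial (9) becomes

$$p(x)=a_{R_\rho}M_{[s]}(x)+\sum_{A\subsetneq[s]}\zeta_AM_A(x),\qquad M_A(x)=\prod_{\varnothing\ne B\subseteq A,\ |B|\le d}x_B.$$

This form depends only on $s$. Define three points by $x_B^{(t)}=g^{b_tc_B}$. Then

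$$\sum_{t=1}^3\alpha_tg^{b_tc_\varnothing}M_A(x^{(t)})=\Gamma(g^{Q(A)}).$$

By (13), the same combination of the values $p(x^{(t)})$ equals $a_{R_\rho}\Gamma(1)$. When $a_{R_\rho}=1$, the three values cannot all vanish. Proposition 4 with $j=3$ makes the message sets free at a scale $\gamma(\ell,s)>0$.

For large $k$, take $v=\lfloor((k-1)/2^s)^{1/d}\rfloor$ and pad with unused blocks. There are $\Omega_s(k^{s/d})$ free cuts. Choose $s$ with $s/d>c$. Apply Proposition 1 to the uniform law on these cuts, with $\epsilon=\min(\gamma/8,1/2)$. □

The polynomial $Q$ is that of Barrington et al. (1994). The set system follows Grolmusz (2000), and the three-point decoder is Efremenko's. The added noise monomials turn that decoder into a difference of projected scores.

## F Role of the assumptions

**Dependent blocks.** Let all blocks equal one uniform variable on $[0,1]$. Give each cut the product of its two group marginals as its reference, as in Anonymous (2026). Set $f=\theta_R$ on inputs that take one value on $R$ and a different value on $R^c$, and set $f=0$ elsewhere. All three terms of the projection then equal $\theta_R$. With $Y=0$, all $2^{k-1}-1$ cuts are free at scale $1/2$, even for squared error. This extends that paper's off-support example to many cuts.

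**AUC without a margin.** Let block $k$ be a fair label $Y$. Let the other blocks be independent bits equal to one with probability $\eta=1/(8k)$. Take $f=(2Y-1)h(x)$. For $R\subseteq[k-1]$, the projection at $x=0$ equals

$$(2Y-1)\sum_{A\subseteq R}\eta^{|A|}(1-\eta)^{|R\setminus A|}h(\mathbf 1_A).$$

These sums form a triangular system in the values of $h$. Solve it to give them arbitrary signs, then rescale so that $|h|\le1$. Both members of a positive-negative pair have $x=0$ with probability at least $3/4$. Each projected AUC is therefore at least $3/4$ or at most $1/4$, as prescribed.

**Accuracy on every cut.** Let $n=k-1$ blocks be fair signs $x_i$. Let block $k$ contain a uniform index $I\in[n]$ and an independent fair sign $\xi$. Put $Y=\xi x_I$ and $f=\sigma_IY$, where $\sigma\in\{\pm1\}^n$. For $R\subseteq[n]$, the projected squared error is

$$2-\frac{|R|}n-\frac2n\sum_{i\in[n]\setminus R}\sigma_i.$$

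For uniform $\sigma$, the answer that omits the last term is admissible except with probability $2e^{-n\epsilon^2/800}$. Fix the audit's randomness. These answers then determine its $N$ requests and one estimate. Two sign vectors for which that estimate is accurate to $\epsilon$ on every cut differ in at most $\epsilon n$ places. For $\epsilon\le1/4$, the success probability is consequently at most $2Ne^{-n\epsilon^2/800}+e^{-n/8}$. Accuracy on every cut thus needs exponentially many requests, even for squared error.
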